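# A DIRECT PROOF OF PONTRYAGIN CONDITIONS FOR GENERALIZED BILEVEL OPTIMAL CONTROL PROBLEMS WITH PURE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the nondegenerate Pontryagin conditions stated by El Idrissi, Lafhim, and Ouakrim for a partially calm bilevel optimal control problem with a state-constrained leader and a variational inequality as follower. All multipliers come from one probability measure, obtained by separating two convex sets. No earlier maximum principle and no nonsmooth calculus is used. The theorem is false as printed, and we prove it after adding three assumptions: maximizers in the gap function can be chosen locally bounded, the gradient of the state constraint is jointly continuous at contact points, and the dynamics along the inward pointing control are continuous in the state at the initial point. Examples show that none of the three can be omitted. Every conclusion of the theorem is retained, and its convexity assumption on the velocity sets is removed.

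**Keywords.** Bilevel optimal control; Gap function; Nondegenerate maximum principle; Partial calmness; Theorem of the alternative.

**2020 Mathematics Subject Classification.** 49K15, 49J40, 90C33.

## 1. Introduction

Necessary conditions for bilevel optimal control are usually obtained by reducing the problem to one level and invoking a nonsmooth maximum principle. Ye and Zhu [1] introduced partial calmness to justify such reductions, and Ye, Zhu, and Zhu [2] combined it with gap functions for variational inequalities. Benita, Dempe, and Mehlitz [3] treated a leader with pure state constraints and a convex finite-dimensional follower. El Idrissi, Lafhim, and Ouakrim [4] then allowed the follower to be a variational inequality parametrized by the final state.

The proof of their main result, [4, Theorem 4.2], is the only one known to us. It passes to an exactly penalized problem and then rests on three substantial theorems: the nonsmooth maximum principle with state constraints [5, Theorem 9.3.1], its nondegenerate form due to Lopes, Fontes, and de Pinho [6], and Clarke's estimate for the generalized gradient of a value function [7, Section 6.5].

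In this paper, we replace this chain by a direct argument. Every constraint that survives partial penalization is an inequality. We therefore collect the active constraints and the follower's Karush–Kuhn–Tucker pairs in one compact set, on which each variation defines a continuous function. None of these functions is negative everywhere, so separation gives a probability measure, and its pieces are the multipliers. Nondegeneracy follows because all our variations begin with the same inward spike.

The printed statement of [4, Theorem 4.2] cannot be proved, because it is false (Examples 4.4–4.6). We prove its full conclusion under the additional assumptions $(H_1)$–$(H_3)$ of Section 3, while discarding its hypotheses $(C_4)$ and $(C_5)$.

The individual techniques are classical. Separation of variations is the method of Dubovitskii and Milyutin [8]. Proposition 4.1 is a directional estimate of the type due to Gauvin and Dubeau [9]. Variations spread over many short intervals appear in Li and Yong [10] and Sussmann [11], and our Gronwall computation follows the pattern of Bourdin [12, Proposition 3]. The use of an inward control on a short initial interval comes from the literature on degeneracy [6, 13]. Our contribution is to combine these in one separation argument and to correct the statement.

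Section 2 contains the separation lemma, and Section 3 the problem and the hypotheses. The proof and the examples are in Section 4. Section 5 compares the two approaches, and Section 6 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1_E$ for the indicator function of a set $E$, and $\mathscr W[n]$ for $W^{1,1}([0,T],\mathbb R^n)$. Gradients of scalar functions are column vectors, and $\nabla$ applied to a vector function is its Jacobian. The following extension of Gordan's alternative is standard.

**Lemma 2.1.** *Let $Q$ be a nonempty compact metric space, and let $\mathscr C\subset C(Q)$ be a nonempty convex set containing no function that is negative at every point. Then some Borel probability measure $\mu$ on $Q$ satisfies $\int\psi\,d\mu\ge0$ for all $\psi\in\mathscr C$.*

*Proof.* The everywhere negative functions form an open convex cone disjoint from $\mathscr C$. By the Hahn–Banach theorem, some nonzero continuous linear functional is nonpositive on this cone and nonnegative on $\mathscr C$. It is a positive functional, so by the Riesz theorem it is a positive multiple of a probability measure. □

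## 3. The Problem and Its Reformulation

We take the initial time to be $0$, as the formulas in conditions $(C_5)$ and $(C_6)$ of [4] presuppose. A pair $(x,u)$, with $x\in\mathscr W[n]$ and $u$ measurable, is *admissible* if

$$\dot x(t)=\phi(t,x(t),u(t)),\quad u(t)\in\mathscr U\ \text{ a.e.},\qquad x(0)=x_0,\qquad g(t,x(t))\le0\ \ \forall t\in[0,T].$$

Here $\mathscr U\subset\mathbb R^m$ is a nonempty Borel set and $g$ is scalar. For $w=(a,y)\in\mathbb R^n\times\mathbb R^d$, put

$$K(a)=\{z\in\mathbb R^d: G(a,z)\le0\},\qquad L(w,z)=\langle F(w),y-z\rangle,\qquad \varphi_{GF}(w)=\sup_{z\in K(a)}L(w,z),$$

where $F$ and $G$ take values in $\mathbb R^d$ and $\mathbb R^q$. Let $\Lambda(w)$ be the set on which the supremum is attained. If $G(w)\le0$, then $\varphi_{GF}(w)\ge0$, with equality exactly when $y$ solves the variational inequality $L(w,z)\le0$ for all $z\in K(a)$. The problem of [4] is thus

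$$\min f(x(T),y)\quad\text{subject to}\quad (x,u)\text{ admissible},\quad G(x(T),y)\le0,\quad\varphi_{GF}(x(T),y)=0.\tag{GBOCP}$$

Fix a solution $(x^*,u^*,y^*)$ that is locally minimal with respect to $(x,y)\in\mathscr W[n]\times\mathbb R^d$, and write

$$a^*=x^*(T),\qquad w^*=(a^*,y^*),\qquad \Lambda^*=\Lambda(w^*)=\{z\in K(a^*):L(w^*,z)=0\},$$

$$A(t)=\nabla_x\phi(t,x^*(t),u^*(t)),\qquad\gamma(t)=\nabla_xg(t,x^*(t)),\qquad I=\{t:g(t,x^*(t))=0\}.$$

Note that $y^*\in\Lambda^*$. For $z\in K(a^*)$, the follower's abnormal and normal multipliers are

$$\mathscr A(z)=\{\eta\in\mathbb R^q_+:\nabla_yG(a^*,z)^\top\eta=0,\ \eta^\top G(a^*,z)=0\},$$

$$\mathscr B(z)=\{\eta\in\mathbb R^q_+:F(w^*)+\nabla_yG(a^*,z)^\top\eta=0,\ \eta^\top G(a^*,z)=0\}.$$

**Definition 3.1.** The problem is *partially calm* at $(x^*,u^*,y^*)$, with modulus $\beta>0$, if

$$f(x(T),y)-f(w^*)+\beta\varphi_{GF}(x(T),y)\ge0$$

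whenever $(x,u)$ is admissible, $G(x(T),y)\le0$, and $\|x-x^*\|_{\mathscr W[n]}$, $|y-y^*|$, and $\varphi_{GF}(x(T),y)$ are sufficiently small.

We use the following conditions from [4], with their original labels.

- $(C_1)$ The functions $f$, $F$, and $G$ are $C^1$.
- $(C_2)$ The function $\phi$ is continuous, and $C^1$ in $x$. For some $r>0$ and all $u\in\mathscr U$, the map $\phi(t,\cdot,u)$ is $\varsigma(t,u)$-Lipschitz on the ball $|x-x^*(t)|\le r$, where $\varsigma$ is measurable and $\kappa:=\varsigma(\cdot,u^*(\cdot))$ is integrable.
- $(C_3)$ The function $g$ is upper semicontinuous, $C^1$ in $x$, and uniformly Lipschitz in $x$ on a tube around $x^*$. Moreover, $\gamma(t)\ne0$ for all $t$.
- $(C_6)$ If $0\in I$, there are $c,\delta>0$ and an integrable control $\hat u$ with values in $\mathscr U$ such that $\phi(t,x_0,u^*(t))$ and $\phi(t,x_0,\hat u(t))$ are bounded on $[0,\delta[$, and
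$$\langle\nabla_xg(s,x),D(t)\rangle\le-ct\qquad\text{for } s,t\in[0,\delta[,\ |x-x_0|<\delta,$$
where $D(t)=\int_0^t[\phi(\theta,x_0,\hat u(\theta))-\phi(\theta,x_0,u^*(\theta))]\,d\theta$.

In [4], it is also assumed that the Mangasarian–Fromovitz condition holds on all of $K(a^*)$, which is $(C_4)$, and that $\phi(t,x,\mathscr U)$ is convex for $(t,x)$ near $(0,x_0)$, which is $(C_5)$. We need neither. The assumptions that we add are these.

- $(H_1)$ Some compact set $Z$ meets $\Lambda(w)$ for every $w$ near $w^*$ with $G(w)\le0$.
- $(H_2)$ For each $t\in I$, we have $\nabla_xg(s,x)\to\gamma(t)$ as $(s,x)\to(t,x^*(t))$ with $g(s,x)>0$.
- $(H_3)$ If $0\in I$, then $\phi(t,x,\hat u(t))-\phi(t,x_0,\hat u(t))\to0$ as $(t,x)\to(0,x_0)$.

All three hold, for instance, if $K$ is bounded near $a^*$, $\nabla_xg$ is continuous, and $\mathscr U$ is bounded.

The set $I$ is compact by upper semicontinuity of $g$, and $\gamma$ is continuous on $I$. Indeed, for $s\in I$ we have $\gamma(s)\ne0$, so there are points $x$ arbitrarily close to $x^*(s)$ with $g(s,x)>0$ and $\nabla_xg(s,x)$ arbitrarily close to $\gamma(s)$. Continuity now follows from $(H_2)$.

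## 4. Necessary Optimality Conditions

In Propositions 4.1 and 4.2, we assume $(C_1)$–$(C_3)$, $(C_6)$, $(H_1)$–$(H_3)$, partial calmness with modulus $\beta$, and $\mathscr A(z)=\{0\}$ for all $z\in\Lambda^*$.

We begin with the follower. Let

$$M=\{(z,\eta):z\in\Lambda^*\cap Z,\ \eta\in\mathscr B(z)\}.$$

This set is closed. It is also bounded: if $|\eta_k|\to\infty$ along a sequence in $M$, then a limit point $(z,\eta)$ of $(z_k,\eta_k/|\eta_k|)$ has $z\in\Lambda^*$ and $0\ne\eta\in\mathscr A(z)$. Let $\xi(z,\eta)=(\xi_a,\xi_y)$ be the gradient at $w^*$ of $w\mapsto L(w,z)-\eta^\top G(a,z)$, that is,

$$\xi_a=\nabla_aF(w^*)^\top(y^*-z)-\nabla_aG(a^*,z)^\top\eta,\qquad\xi_y=\nabla_yF(w^*)^\top(y^*-z)+F(w^*).$$

**Proposition 4.1.** *Let $(x_k,u_k)$ be admissible, with $x_k\to x^*$ in $\mathscr W[n]$. Suppose that $w_k=(x_k(T),y_k)$ satisfies $G(w_k)\le0$ and $w_k=w^*+\varepsilon_kh+o(\varepsilon_k)$, where $\varepsilon_k\downarrow0$. Then*

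$$\langle\nabla f(w^*)+\beta\xi(z,\eta),h\rangle\ge0\quad\text{for some }(z,\eta)\in M.$$

*In particular, $M\neq\emptyset$, as the constant sequence shows.*

*Proof.* Choose $z_k\in\Lambda(w_k)\cap Z$ and pass to a subsequence with $z_k\to z\in K(a^*)$. Since

$$0\le\varphi_{GF}(w_k)=L(w_k,z_k)\to L(w^*,z)\le0,$$

we have $z\in\Lambda^*\cap Z$ and $\varphi_{GF}(w_k)\to0$. Partial calmness gives, for large $k$,

$$f(w_k)-f(w^*)+\beta L(w_k,z_k)\ge0.\tag{4.1}$$

Write $h=(h_a,h_y)$. For $\nu\in\mathbb R^d$ and $1\le j\le q$, define

$$\psi_0(\nu)=\langle\beta^{-1}\nabla f(w^*)+\nabla_wL(w^*,z),h\rangle+\langle F(w^*),\nu\rangle,\qquad\psi_j(\nu)=\langle\nabla G_j(a^*,z),(-h_a,\nu)\rangle.$$

Suppose that $\psi_j(\nu)<0$ for every $j$ with $G_j(a^*,z)=0$. Since $G$ is $C^1$, for large $k$ and all $j$,

$$G_j(a^*,z_k+\varepsilon_k\nu)=G_j(x_k(T),z_k)+\varepsilon_k\psi_j(\nu)+o(\varepsilon_k)\le0.$$

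Hence $L(w^*,z_k+\varepsilon_k\nu)\le0$, and (4.1) yields

$$0\le\beta^{-1}\big(f(w_k)-f(w^*)\big)+L(w_k,z_k)-L(w^*,z_k+\varepsilon_k\nu)=\varepsilon_k\psi_0(\nu)+o(\varepsilon_k).$$

Thus no $\nu$ makes $\psi_0$ and all the active $\psi_j$ negative.

Lemma 2.1, applied on this finite index set, gives a nonzero $(\eta^0,\eta)\ge0$ with $\eta^\top G(a^*,z)=0$ and $\eta^0\psi_0+\sum_j\eta^j\psi_j\ge0$ on $\mathbb R^d$. The linear part of this affine function must vanish:

$$\eta^0F(w^*)+\nabla_yG(a^*,z)^\top\eta=0.$$

As $\mathscr A(z)=\{0\}$, we have $\eta^0>0$ and may take $\eta^0=1$. Then $(z,\eta)\in M$, and the inequality at $\nu=0$ is the assertion. □

We turn to the leader. Let $\mathscr D$ be the convex cone generated by the integrable functions

$$t\mapsto\mathbf 1_P(t)\,[\phi(t,x^*(t),\omega)-\dot x^*(t)],\qquad P\subset[0,T]\text{ an interval},\ \ \omega\in\mathscr U.\tag{4.2}$$

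**Proposition 4.2.** *There exist $\varepsilon_k\downarrow0$ and $v_0\in\mathbb R^n$, with $\langle\gamma(0),v_0\rangle<0$ if $0\in I$, that have the following property. Let $\Delta\in\mathscr D$, and suppose that the solution of*

$$\dot v=Av+\Delta,\qquad v(0)=v_0\tag{4.3}$$

*satisfies $\langle\gamma,v\rangle<0$ on $I$. Then, for large $k$, there are admissible pairs $(x_k,u_k)$ with $x_k\to x^*$ in $\mathscr W[n]$ and $x_k(T)=a^*+\varepsilon_kv(T)+o(\varepsilon_k)$.*

*Proof. Step 1: the initial spike.* If $0\notin I$, put $(\hat x,\hat u)=(x^*,u^*)$, $v_0=0$, and $\varepsilon_k=1/k$.

Let $0\in I$. By $(C_6)$ and $(H_3)$, the function $\phi(t,x,\hat u(t))$ is bounded near $(0,x_0)$. Carathéodory's existence theorem gives a local trajectory $\hat x$ for $\hat u$ starting at $x_0$. By $(C_2)$, $(C_6)$, and Gronwall's inequality, $|x^*(t)-x_0|=O(t)$, so $\int_0^t\kappa|x^*-x_0|\,d\theta=o(t)$. Together with $(H_3)$, this gives

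$$\hat x(t)-x^*(t)=D(t)+o(t).$$

The mean value theorem, $(C_3)$, and $(C_6)$ now imply $g(t,\hat x(t))\le-ct+o(t)\le0$ for small $t$. Since $D(t)/t$ is bounded, we can choose $\varepsilon_k\downarrow0$ with $D(\varepsilon_k)/\varepsilon_k\to v_0$, and then $\langle\gamma(0),v_0\rangle\le-c$.

In both cases, for large $k$, the trajectory $\hat x$ satisfies the state constraint on $[0,\varepsilon_k]$, and $\hat x(\varepsilon_k)-x^*(\varepsilon_k)=\varepsilon_kv_0+o(\varepsilon_k)$.

*Step 2: the variation on $[\varepsilon_k,T]$.* Write $\Delta=\sum_{j=1}^Nc_j\Delta_j$, where $c_j\ge0$ and $\Delta_j$ is the function (4.2) for $(P_j,\omega_j)$. For large $k$, divide $[\varepsilon_k,T]$ into equal cells. In each cell, choose disjoint subintervals occupying the fractions $\varepsilon_kc_1,\dots,\varepsilon_kc_N$ of it, and let $E_{kj}$ be the union of the $j$th subintervals. We take the cells so short that

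$$\max_{j,\,t}\Big|\int_{\varepsilon_k}^t(\mathbf 1_{E_{kj}}-\varepsilon_kc_j)\Delta_j\,d\theta\Big|\le\varepsilon_k^2.\tag{4.4}$$

This is possible because, with a step function in place of $\Delta_j$, the integral is uniformly of the order of the cell length, and step functions are dense in $L^1$.

Let $u_k$ equal $\hat u$ on $[0,\varepsilon_k]$, $\omega_j$ on $E_{kj}\cap P_j$, and $u^*$ elsewhere. The set $E_k=\bigcup_j(E_{kj}\cap P_j)$ has measure $O(\varepsilon_k)$. Continue $\hat x|_{[0,\varepsilon_k]}$ as a trajectory $x_k$ for $u_k$, and put $e_k=x_k-x^*$. For $t\ge\varepsilon_k$, as long as $|e_k|<r$,

$$\dot e_k=A_ke_k+\sum_j\mathbf 1_{E_{kj}}\Delta_j+\rho_k,\tag{4.5}$$

where

$$A_k=(1-\mathbf 1_{E_k})\int_0^1\nabla_x\phi(t,x^*+\theta e_k,u^*)\,d\theta,\qquad\rho_k=\mathbf 1_{E_k}\,[\phi(t,x_k,u_k)-\phi(t,x^*,u_k)].$$

We have $|A_k|\le\kappa$ and $e_k(\varepsilon_k)\to0$, and the last two terms of (4.5) tend to $0$ in $L^1$. By Gronwall's inequality, $x_k$ exists on $[0,T]$ for large $k$, and $e_k\to0$ uniformly. By (4.5), $e_k\to0$ in $\mathscr W[n]$ as well.

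Dominated convergence now gives $\|A_k-A\|_{L^1(\varepsilon_k,T)}\to0$. Uniform continuity of the functions $\phi(\cdot,\cdot,\omega_j)$ on compact sets gives $\|\rho_k\|_{L^1}=o(\varepsilon_k)$. The remainder $\sigma_k=e_k-\varepsilon_kv$ satisfies $\sigma_k(\varepsilon_k)=o(\varepsilon_k)$ and

$$\dot\sigma_k=A_k\sigma_k+\varepsilon_k(A_k-A)v+\sum_j(\mathbf 1_{E_{kj}}-\varepsilon_kc_j)\Delta_j+\rho_k.$$

By (4.4), the integrals from $\varepsilon_k$ to $t$ of the last three terms are $o(\varepsilon_k)$, uniformly in $t$. Gronwall's inequality yields

$$e_k=\varepsilon_kv+o(\varepsilon_k)\quad\text{uniformly on }[\varepsilon_k,T].\tag{4.6}$$

*Step 3: the state constraint.* Suppose that $g(t_k,x_k(t_k))>0$ along a subsequence, with $t_k\to t$. Then $t_k>\varepsilon_k$ by Step 1, and $t\in I$ by upper semicontinuity. Apply the mean value theorem on the segment from $x^*(t_k)$ to $x_k(t_k)$, beyond the last zero of $g(t_k,\cdot)$. It gives a point $\bar x_k$ of this segment with

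$$g(t_k,\bar x_k)>0,\qquad\langle\nabla_xg(t_k,\bar x_k),e_k(t_k)\rangle>0.$$

Dividing by $\varepsilon_k$ and using $(H_2)$ and (4.6), we get $\langle\gamma(t),v(t)\rangle\ge0$, a contradiction. □

We can now prove the corrected form of [4, Theorem 4.2].

**Theorem 4.3.** *Let $(x^*,u^*,y^*)$ be a local minimal solution of* (GBOCP) *at which the problem is partially calm with modulus $\beta$. Assume $(C_1)$–$(C_3)$, $(C_6)$, $(H_1)$–$(H_3)$, and $\mathscr A(z)=\{0\}$ for all $z\in\Lambda^*$. Then there exist $p\in\mathscr W[n]$, a finite nonnegative Borel measure $\lambda$ on $[0,T]$, $\tau\ge0$, $\eta_1\in\mathbb R^q_+$, an integer $l\le n+d+2$, and $(\alpha_i,z_i,\eta_i)\in\mathbb R_+\times\Lambda^*\times\mathbb R^q_+$ for $2\le i\le l$, with $\sum_{i=2}^l\alpha_i=1$, such that the following hold. Here*

$$R=p+\Gamma,\qquad\Gamma(t)=\int_{[0,t[}\gamma\,d\lambda\quad(t<T),\qquad\Gamma(T)=\int_{[0,T]}\gamma\,d\lambda.$$

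- $(\mathscr T_1)$ *Enhanced nontriviality:* $\|R\|_{L^\infty}+\lambda(]0,T])+\tau>0$.
- $(\mathscr T_2)$ *Adjoint equation:* $-\dot p=A^\top R$ *a.e.*
- $(\mathscr T_3)$ *Weierstrass–Pontryagin condition: for almost every $t$,*
$$\langle R(t),\phi(t,x^*(t),u^*(t))\rangle=\max_{\omega\in\mathscr U}\langle R(t),\phi(t,x^*(t),\omega)\rangle.$$
- $(\mathscr T_4)$ *Transversality:*
$$-R(T)=\tau\Big(\nabla_af(w^*)+\beta\sum_{i=2}^l\alpha_i\xi_a(z_i,\eta_i)\Big)+\nabla_aG(w^*)^\top\eta_1.$$
- $(\mathscr T_5)$ *Support condition:* $\operatorname{supp}\lambda\subset I$.
- $(\mathscr T_6)$ *Variational inequality condition:* $\eta_i\in\mathscr B(z_i)$ *for* $2\le i\le l$.
- $(\mathscr T_7)$ *Complementarity:* $\eta_1^\top G(w^*)=0$.
- $(\mathscr T_8)$ *Multiplier condition:*
$$0=\tau\Big(\nabla_yf(w^*)+\beta\sum_{i=2}^l\alpha_i\xi_y(z_i,\eta_i)\Big)+\nabla_yG(w^*)^\top\eta_1.$$

*Proof.* Let $J=\{j:G_j(w^*)=0\}$, and let $Q$ be the disjoint union of the compact sets $M$, $J$, and $I$. Given $(\Delta,b)\in\mathscr D\times\mathbb R^d$, let $v$ solve (4.3), put $h=(v(T),b)$, and define $\psi\in C(Q)$ by

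$$\psi=\begin{cases}\langle\nabla f(w^*)+\beta\xi(z,\eta),h\rangle&\text{at }(z,\eta)\in M,\\ \langle\nabla G_j(w^*),h\rangle&\text{at }j\in J,\\ \langle\gamma(t),v(t)\rangle&\text{at }t\in I.\end{cases}$$

These functions form a convex set, because $\psi$ is affine in $(\Delta,b)$. None is negative on all of $Q$. Indeed, if $\psi<0$ on $I$, then Proposition 4.2 provides admissible pairs $(x_k,u_k)$. If also $\psi<0$ on $J$, then $G(x_k(T),y^*+\varepsilon_kb)\le0$ for large $k$. Proposition 4.1 then gives a point of $M$ where $\psi\ge0$.

Let $\mu$ be the probability measure of Lemma 2.1. Put $\tau=\mu(M)$ and $\lambda=\mu|_I$, and let $\eta_1$ have components $\mu(\{j\})$ for $j\in J$ and $0$ otherwise. The mean of $\xi$ over $M$ lies in the convex hull of the compact set $\xi(M)$. By Carathéodory's theorem,

$$\int_M\xi\,d\mu=\tau\sum_{i=2}^l\alpha_i\xi(z_i,\eta_i)$$

for a convex combination with at most $n+d+1$ points $(z_i,\eta_i)\in M$. (If $\tau=0$, any point of $M$ will do.) Thus $(\mathscr T_5)$–$(\mathscr T_7)$ hold.

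Denote the right-hand sides of $(\mathscr T_4)$ and $(\mathscr T_8)$ by $\zeta_a$ and $\zeta_y$. The inequality $\int\psi\,d\mu\ge0$ reads

$$\langle\zeta_a,v(T)\rangle+\langle\zeta_y,b\rangle+\int\langle\gamma,v\rangle\,d\lambda\ge0\qquad\text{for all }(\Delta,b)\in\mathscr D\times\mathbb R^d.\tag{4.7}$$

Since $b$ is arbitrary, $\zeta_y=0$, which is $(\mathscr T_8)$.

Define $p$ by the linear equation $-\dot p=A^\top(p+\Gamma)$, with $p(T)=-\zeta_a-\Gamma(T)$. This gives $(\mathscr T_2)$ and $(\mathscr T_4)$. Integration by parts for $p$, and Fubini's theorem for $\Gamma$, show that

$$\langle R(T),v(T)\rangle=\langle p(0),v_0\rangle+\int_0^T\langle R,\Delta\rangle\,dt+\int\langle\gamma,v\rangle\,d\lambda.$$

Hence (4.7) becomes $\int_0^T\langle R,\Delta\rangle\,dt\le-\langle p(0),v_0\rangle$. As $\mathscr D$ is a cone, it follows that

$$\int_P\langle R(t),\phi(t,x^*(t),\omega)-\dot x^*(t)\rangle\,dt\le0$$

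for every interval $P$ and every $\omega\in\mathscr U$. Almost every $t$ is both a continuity point of $R$ and a Lebesgue point of $\langle R,\dot x^*\rangle$. Shrinking $P$ to such a point proves $(\mathscr T_3)$.

Finally, suppose that $\tau=0$ and $\lambda(]0,T])=0$. By $(\mathscr T_7)$ and $(\mathscr T_8)$, we have $\eta_1\in\mathscr A(y^*)=\{0\}$, so $\zeta_a=0$. The whole mass of $\mu$ therefore sits at $0\in I$, and (4.7) reads $\langle\gamma(0),v_0\rangle\ge0$. This contradicts the choice of $v_0$ and proves $(\mathscr T_1)$. □

Each of the following examples has $T=1$ and $x_0=0$. Each satisfies all the hypotheses of [4, Theorem 4.2], including $(C_4)$ and $(C_5)$, together with two of $(H_1)$–$(H_3)$. In each, $(\mathscr T_2)$–$(\mathscr T_8)$ force $(\mathscr T_1)$ to fail, whatever the value of $\beta$.

**Example 4.4** (without $(H_1)$)**.** Take scalar variables and

$$\dot x=u,\quad\mathscr U=[-1,1],\quad g=x-1,\quad f=a,\quad F=a^2,\quad G=a^2y^2-1.$$

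Then $\varphi_{GF}(a,y)=|a|+a^2y$, so $f+2\varphi_{GF}\ge0$ near the origin. Hence $(x^*,u^*,y^*)=(0,0,0)$ is a local minimal solution at which the problem is partially calm. Since $G(0,\cdot)=-1$, all abnormal multipliers and all $\eta_i$ vanish, and $\xi=0$. The state constraint is inactive, so $\lambda=0$ and $R\equiv-\tau$. Condition $(\mathscr T_3)$ gives $R=0$, and so $\tau=0$.

In the next two examples, $d=q=1$, $F=1$, $G=-y$, and $f$ depends only on $a$. Then $y^*=0$, $\varphi_{GF}=y$, and $\Lambda\equiv\{0\}$. Partial calmness is automatic at a minimizer, and $(\mathscr T_4)$ reads $R(1)=-\tau\nabla_af$.

**Example 4.5** (without $(H_2)$)**.** Let $\dot x=u$, $\mathscr U=[-1,1]$, $f=a$, and

$$g(t,x)=x-2(1-t)\cos\frac{\pi x}{1-t}\quad(t<1),\qquad g(1,x)=x.$$

This function is continuous, and it is smooth and uniformly Lipschitz in $x$. Since $g(t,t-1)>0$ for $t<1$, an admissible trajectory stays above the line $x=t-1$, so $x(1)\ge0$. Thus $x^*=0$ is optimal, with $I=\{1\}$ and $\gamma\equiv1$. Conditions $(\mathscr T_2)$ and $(\mathscr T_3)$ give $p=0$. Then $\lambda(\{1\})=R(1)=-\tau$, so $\lambda$, $\tau$, and $R$ all vanish.

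**Example 4.6** (without $(H_3)$)**.** We modify a known example of degeneracy, usually attributed to Dubovitskii and Dubovitskii. Let $\mathscr U=[-1,1]\times\mathbb R$, $g=-x_1$, $f=a_2$, and

$$\dot x_1=tu_1+(t-x_3)u_2^2,\qquad\dot x_2=u_1,\qquad\dot x_3=1.$$

The velocity sets are convex. An admissible trajectory has $x_3=t$ and $0\le x_1\le t^2/2$, so

$$x_2(1)=x_1(1)+\int_0^1t^{-2}x_1(t)\,dt\ge0.$$

Hence $u^*=0$, $x^*=(0,0,t)$ is optimal. Condition $(C_2)$ holds with $\varsigma=u_2^2$, and $(C_6)$ holds with $\hat u=(0,t^{-1/2})$. We find $R_2\equiv-\tau$ and $R_3\equiv0$, while $(\mathscr T_3)$ gives $tR_1=\tau$ a.e. Since $R$ is bounded, $\tau=0$ and $R=0$ a.e. Finally, $R_1(t)=p_1-\lambda([0,t[)$ for $t<1$, with $p_1$ constant, and $R_1(1)=0$. It follows that $\lambda(]0,1])=0$.

## 5. Discussion

Each added assumption repairs one of the three quotations in the proof given in [4].

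1. The estimate [4, Proposition 4.1] is taken from Clarke's value function theory, which presupposes a compactness condition [7, Hypothesis 6.5.1]. That condition implies $(H_1)$. Without it the estimate fails: in Example 4.4, the Clarke subdifferential of $\varphi_{GF}$ at $w^*$ is $[-1,1]\times\{0\}$, whereas $\xi=0$.

2. The maximum principle [5, Theorem 9.3.1] is formulated with the hybrid subdifferential $\partial_x^>g$, the convex hull of the limits of $\nabla_xg$ from nearby points $(s,x)$ with $g(s,x)>0$. In [4], this set is replaced by $\{\gamma(t)\}$. Under $(C_3)$, assumption $(H_2)$ says exactly that the two coincide on $I$.

3. Condition $(C_6)$ concerns velocities at the frozen point $x_0$, and $(H_3)$ transfers it to actual trajectories. Assumption $(H_3)$ holds if $\hat u$ is bounded near $0$. It also holds if $\phi$ is Lipschitz in $x$ near $(0,x_0)$ uniformly in $u$, a customary assumption in work on degeneracy.

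The two proofs differ mainly in what they must establish. The route of [4] needs a maximum principle for arbitrary closed endpoint sets and a full subdifferential estimate for the gap function. Here the endpoint constraints are inequalities, so a strictly feasible linearized variation produces feasible processes directly. This is why Ekeland's principle, fixed point arguments, and limits of multipliers do not appear. The gap function is estimated only from above, along one sequence at a time.

Likewise, nondegeneracy needs no separate approximation argument. The inward control is used at full strength on $[0,\varepsilon_k]$ and is never averaged with $u^*$. It merely translates the convex cone of variations, which explains why $(C_5)$ can be dropped.

## 6. Conclusions

Under the additional assumptions $(H_1)$–$(H_3)$, all the Pontryagin conditions of [4, Theorem 4.2] follow from two first-order estimates and a theorem of the alternative. The proof does not require $(C_4)$ or $(C_5)$, and it yields the conditions for any partial calmness modulus $\beta$. If any one of the three added assumptions is omitted, the theorem fails.
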